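# On the Limits of Regulating Two-Sided Prices under Unknown Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Wang, Ma and Xu, the right way to regulate the two-sided prices of an Access Provider (AP) depends on how traffic responds to congestion. We determine how well a regulator can do without knowing that response. The regulator draws a set of permitted nonnegative prices and makes no transfers, and the AP maximizes profit within the set. Demand hazard rates are nondecreasing, and the benchmark is the highest welfare at which the AP covers its cost. We prove that 1) if the demands are known, the best worst-case ratio of optimal to expected welfare is exactly $\frac32+\ln\frac32\approx1.905$, 2) for exponential demands, zero-profit pricing has an unbounded ratio, and no deterministic rule has a better ratio than leaving the AP unregulated, even if throughput is monitored, and 3) for rules that restrict only the total price and use only the AP's positive unit cost, the best ratio is exactly 3, provided that an indifferent AP prefers higher throughput. The rule that attains the first bound is explicit and uses no information about capacity or congestion.

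## 1 Introduction

An Internet AP can charge both end-users and Content Providers (CPs) for the traffic between them. Wang, Ma and Xu [1] modeled such pricing with endogenous congestion. They characterized the prices that maximize the AP's profit and those that maximize welfare at zero profit. They also showed that advice to regulators can reverse with the type of traffic, which enters their model through a gain function describing how throughput falls with congestion.

The gain function is a demanding input for policy. It describes the network at all loads, including loads never observed, and it changes with the mix of applications. Without it, the regulator faces two opposite risks. If congestion is mild, high prices exclude valuable traffic. If congestion is severe, low prices let traffic of little value crowd out the rest.

In this paper, we ask how far the welfare prescription of [1] can be improved by a regulator who does not know the gain function. A *rule* is a possibly random set of permitted nonnegative price pairs, without transfers. Its *ratio* is the worst-case factor between the best welfare at nonnegative profit and the expected welfare under the rule. For nondecreasing demand hazard rates, we obtain the following results.

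- For exponential demands, every deterministic rule has ratio at least $2e\approx5.44$, even if it conditions on realized throughput. No such rule improves on the absence of regulation (Theorem 4.1).
- For the same demands, every randomized rule has ratio at least $\frac32+\ln\frac32$. Zero-profit pricing and all lotteries over finite caps on the total price have unbounded ratio (Theorem 4.2).
- For every known pair of demands, an explicit rule has ratio at most $\frac32+\ln\frac32$, so the lower bound is exact (Theorem 5.2). A fair coin between one price pair and no regulation already guarantees 2 (Corollary 5.3).
- For rules on the total price that use only a positive unit cost, with the AP's ties broken toward throughput, the exact ratio is 3 (Theorem 6.1). If both the rule and the benchmark are one-sided, it is 2, and deterministic rules guarantee no constant (Theorem 6.2).

## 2 Related Work

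Our model is that of [1], which adds congestion to the model of Rochet and Tirole [2]. Weyl [3] compared monopoly and welfare-optimal prices without congestion. Hazard rate conditions have been used to compare revenue with welfare [4] and to bound the loss caused by a profit-maximizing broker [5]. In routing networks, Harks et al. [6] optimized toll caps, and Ferguson et al. [7] designed tolls under limited information. We know of no published minimax result on regulation in the model of [1].

Offering an informed agent a set of permitted actions is delegation in the sense of Holmström [8]. Amador and Bagwell [9] applied it to a monopolist with private cost, and Wei and Zou [10] added taxes. Both assume a prior. Closest to our question is the work of Guo and Shmaya [11], whose regulator minimizes worst-case additive regret using transfers and a known bound on values. Our regulator has no transfers, and our guarantees are multiplicative.

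The value of randomization in robust delegation is known. Jia [12] identified a setting in which a random cap is optimal and beats every deterministic cap. McGovern et al. [13] and He et al. [14] derived optimal randomized mechanisms without priors. These works allow a wider class of mechanisms than we do, but have a scalar hidden state. Here the hidden state is a function, and the AP and the regulator disagree about both the total price and its division.

We borrow several standard ideas. Corrective charges are due to Pigou [15], and the observation that a private owner internalizes congestion is due to Knight [16]. Our lower bounds use constant-revenue curves, as in [11], and the averaging argument of Yao [17].

## 3 Network and Regulation Model

### 3.1 Two-Sided Network Model

The AP charges users $p\ge0$ and CPs $q\ge0$ per unit of traffic, and has unit cost $c\ge0$. We call $p+q-c$ the *margin*. The demands of the two sides are $m(p)$ and $n(q)$, normalized so that $m(0)=n(0)=1$.

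**Assumption 3.1.** The demands are continuous, nonnegative and nonincreasing. Where positive, they are strictly decreasing and log-concave, i.e., their hazard rates are nondecreasing. Some price pair with positive margin has $m(p)n(q)>0$.

**Assumption 3.2.** The gain $\rho:[0,\infty)\to(0,1]$ is continuously differentiable and decreases from $\rho(0)=1$ toward $0$. The congestion $\Phi(\lambda,\mu)\ge0$ is continuously differentiable, increasing in the throughput $\lambda$ and decreasing in the capacity $\mu$.

Both assumptions hold throughout. We call $(\rho,\Phi,\mu)$ a *network*. Its equilibrium throughput solves $\lambda=m(p)n(q)\rho(\Phi(\lambda,\mu))$. It is therefore a function $\lambda(t)$ of
$$t=-\ln\big(m(p)n(q)\big).$$
The quantity $\eta=-\lambda'/\lambda$ is the elasticity of system throughput of [1].

**Proposition 3.3 (Throughput Curves).**

(a) In every network, $\lambda$ is strictly decreasing and
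$$\lambda(t')\ge\lambda(t)\min\{1,e^{t-t'}\}\quad\text{for all }t,t'.\tag{1}$$

(b) Fix $\mu$ and let $\Phi=\lambda/\mu$. Let $\lambda:\mathbb R\to(0,\infty)$ be continuously differentiable with $0<\eta<1$. Suppose that $\eta$ is constant near $-\infty$, and that $\lambda(t)=1/(e^t+B)$ near $+\infty$ for some $B>0$. Then $\lambda$ is the throughput curve of some gain function.

Inequality (1) is the only quantitative property of congestion that our upper bounds use. Part (b) supplies the networks for our lower bounds.

The per-unit surplus of users is $s_m(p)=\int_p^\infty m(v)\,dv/m(p)$, and $s_n(q)$ is defined likewise. Profit and social welfare are
$$U=(p+q-c)\lambda,\qquad W=(p+q-c+s_m+s_n)\lambda,$$
and both are zero when $mn=0$. Let $\mathcal F=\{(p,q)\in\mathbb R_+^2:p+q\ge c\}$. We write $U^*$ and $W^{\rm opt}$ for the maxima of $U$ and $W$ on $\mathcal F$. The welfare problem of [1] imposes $p+q=c$, whereas our benchmark requires only that the AP make no loss.

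### 3.2 Regulation Model

**Definition 3.4.** A *rule* is a random nonempty closed set $S\subseteq\mathcal F$. The AP observes $S$ and its own network, and chooses a pair in $S$ that maximizes $U$. If $W(S)$ is the resulting welfare, the *ratio* of the rule is
$$\Gamma=\sup_{\text{networks}}\frac{W^{\rm opt}}{\mathbb E\,W(S)}.$$

A best choice exists because $U$ is continuous, nonnegative and vanishes at infinity. Except in Section 6.1, the rule may depend on $m$, $n$ and $c$, and our results hold for any measurable tie-breaking.

Rules include price caps, price floors, dictated prices and no regulation ($S=\mathcal F$). They also cover lotteries over deterministic truthful mechanisms without transfers, because such a mechanism gives the AP a most profitable pair in the closure of its range.

For one lower bound we give the regulator more power. A *monitored rule* is a deterministic closed set of triples $(p,q,\lambda)$ with $(p,q)\in\mathcal F$. A price pair is permitted if it belongs to this set together with the throughput that it induces. At least one pair must be permitted in each network. When $\Phi$ and $\mu$ are known, such rules can impose standards on congestion.

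## 4 Limits of Price Regulation

In this section, $m(p)=e^{-p}$, $n(q)=e^{-q}$ and $\Phi=\lambda/\mu$. The cost $c\ge0$ and capacity $\mu>0$ are arbitrary and known, so only $\rho$ is unknown.

### 4.1 Limit of Deterministic Rules

**Theorem 4.1.** In this market, every monitored rule has ratio at least $2e$. Leaving the AP unregulated attains this ratio.

The theorem applies in particular to all deterministic rules. Any rule with a finite ratio must accept a very high margin in some severely congested network. We alter that network only at loads above its operating point. Prices at cost then become far better for society, but the AP still prefers a high margin, and the regulator has already agreed to accept one.

### 4.2 Limit of Randomized Rules

**Theorem 4.2.** In this market:

(a) every rule has ratio at least $\Gamma^*=\frac32+\ln\frac32$;

(b) a rule with finite ratio $\Gamma$ permits unbounded total prices with probability at least $1/\Gamma$;

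(c) the best prices with $p+q=c$ can fall short of $W^{\rm opt}$ by an arbitrarily large factor, even if they are chosen with knowledge of $\rho$.

Part (c) is consistent with the monotonicity of welfare in prices derived in [1, Section 4.2]. That calculation concerns the surplus of users and CPs and leaves out the AP's profit. The appendix also shows that $\Gamma^*$ remains a worst-case lower bound if hazard rates are required to increase strictly.

**Summary of Implications:** A regulator who cannot exclude severe congestion must sometimes leave the total price uncapped. In this market, a better guarantee than that of the unregulated AP requires randomization.

## 5 Structure of Optimal Regulation

We now match Theorem 4.2(a) for all demands that satisfy Assumption 3.1.

### 5.1 Welfare and Margin Frontiers

Let $t_0$ be the least value of $t$ on $\mathcal F$. For $t\ge t_0$, consider the pairs in $\mathcal F$ with $m(p)n(q)=e^{-t}$. Let $A(t)$ be their largest per-unit welfare $p+q-c+s_m+s_n$, and let $M(t)$ be their largest margin. These frontiers do not depend on the network, and
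$$W^{\rm opt}=\max_t A(t)\lambda(t),\qquad U^*=\max_t M(t)\lambda(t).$$
For concave functions, a prime denotes the right derivative, which may be infinite at the left endpoint.

**Proposition 5.1.** The functions $A$ and $M$ are continuous, concave and strictly increasing, and $A>M\ge0$. There is a least $t_1\ge t_0$ with $2A'(t_1)\le A(t_1)$. Moreover:

(a) $A-M\le2A'$;

(b) if $t_1>t_0$, then $2A'(t_1)=A(t_1)$;

(c) $M'(t)\ge A'(\max\{t,t_1\})$.

The gap $A-M$ measures the per-unit welfare that the AP cannot collect. Choose the unit of money so that $A(t_1)=2$, and put $\ell=t_1-t_0$. Parts (b) and (c) give $M(t_1)\ge\ell$ and show that the gap is nonincreasing after $t_1$. Together with (a), this gives
$$A(t)-M(t)\le\min\{2-\ell,\;2A'(t)\}\quad\text{for }t\ge t_1.\tag{2}$$

### 5.2 The Random Surcharge Rule

For $u\in[0,2]$, define
$$\tau(u)=\arg\max_{t\ge t_0}\,(A(t)-u)e^{-t},\qquad a(u)=A(\tau(u)),\qquad g(u)=a(u)-u.$$
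The appendix shows that $\tau$ is well defined and continuous. Let $\pi(u)$ be the price pair attaining $A(\tau(u))$, taking the smallest $p$ if there are several. It is the best pair in $\mathcal F$ for a congestion-free network in which each unit of traffic has an extra social cost $u$. This surcharge only selects prices and is never paid.

Let $\kappa\in[1,2]$ be the least $u\ge1$ with $u\ge\min\{2-\ell,2g(u)\}$, and put
$$I=\int_0^\kappa\frac{du}{a(u)}.$$
The *random surcharge rule* leaves the AP unregulated with probability $1/(1+I)$. Otherwise it draws $u\in[0,\kappa]$ with density $1/(I\,a(u))$ and dictates $\pi(u)$.

**Theorem 5.2.** For all demands and costs satisfying Assumption 3.1, the random surcharge rule has ratio at most
$$1+I\le\tfrac32+\ln\tfrac32.$$
Hence $\Gamma^*$ is exactly the best ratio that rules can guarantee for every such market.

The rule secures at least $52.4\%$ of optimal welfare in expectation, without using $\rho$, $\Phi$ or $\mu$. Knowledge of $\Phi$ and $\mu$ cannot improve this worst case, since Theorem 4.2 already grants it.

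For the demands of Section 4, the rule leaves the AP free with probability about $0.525$ and sets the margin to zero with probability about $0.262$. Otherwise it sets a margin $r\in(0,1]$ with density proportional to $1/(r+2)$.

**Corollary 5.3.** The rule that tosses a fair coin between dictating $\pi(1)$ and leaving the AP unregulated has ratio at most 2.

**Summary of Implications:** Dictated prices protect the surplus that the AP ignores, while the unregulated branch lets the AP ration a severely congested network. The guarantee of a single coin toss is within $5\%$ of the best possible one.

## 6 Evaluation of Simpler Regimes

### 6.1 Regulation Based on Cost Alone

A *cost-based rule* permits exactly those pairs in $\mathcal F$ whose margin lies in a random nonempty closed set $D\subseteq[0,\infty)$. The distribution of $D$ depends only on $c$, and the ratio is taken over demands as well as networks. Because all zero-margin pairs are equally profitable, we assume here that the AP breaks ties toward higher throughput.

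**Theorem 6.1.** Under this tie-breaking, for every $c>0$, the best ratio of a cost-based rule is exactly 3. It is attained by imposing $p+q=c$ with probability $2/3$ and leaving the AP unregulated otherwise.

Thus the zero-profit constraint, which has no guarantee by itself, is one of the two components of an optimal cost-based rule.

### 6.2 Comparison with One-Sided Pricing

Suppose now that $m(c)>0$, and that both the rule and the benchmark are restricted to $q=0$.

**Theorem 6.2.** Under one-sided pricing, a fair coin between $p=c$ and the AP's free choice of $p$ has ratio at most 2. No smaller constant can be guaranteed for all demands, even by rules that know them. Deterministic rules, including monitored ones, guarantee no constant for all demands.

**Summary of Implications:** Two-sided pricing admits a better worst-case guarantee than one-sided pricing, although its benchmark is at least as high.

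## 7 Conclusions

With known demands of nondecreasing hazard rate and an unknown gain function, the zero-profit prescription can be improved from an unbounded ratio to $\frac32+\ln\frac32$. No lottery over sets of permitted nonnegative prices has a better worst case.

Our lower bounds use networks with very severe congestion, so a known limit on congestion may allow better constants. They also do not cover transfers, learning over time, random rules that monitor throughput, or menus from which the AP selects a lottery before it is drawn. We leave these extensions open.

## Appendix: Proofs of Theoretical Results

**Proof of Proposition 3.3:** (a) The equilibrium condition is $\lambda/\rho(\Phi(\lambda,\mu))=e^{-t}$. Its left side increases strictly and continuously from $0$ to $\infty$ with $\lambda$. Hence $\lambda(t)$ is strictly decreasing, and $e^t\lambda(t)=\rho(\Phi(\lambda(t),\mu))$ is nondecreasing. These two facts give (1).

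(b) The curve $\lambda$ maps $\mathbb R$ onto $(0,\infty)$ and has negative derivative. Define $\rho(\lambda(t)/\mu)=e^t\lambda(t)$ and $\rho(0)=1$, so that the equilibrium condition holds. Since $\eta<1$, the function $e^t\lambda(t)$ increases, so $\rho$ decreases. It is continuously differentiable on $(0,\infty)$, and $\rho(\phi)=1-B\mu\phi$ near zero. Finally, $e^t\lambda(t)\to0$ as $t\to-\infty$, so $\rho$ vanishes at infinity. ∎

**Preliminaries for the lower bounds.** By Proposition 3.3(b), any continuous $\eta$ with values in $(0,1)$ on a compact interval occurs in some network, and can be taken nondecreasing to the right of that interval. To see this, extend it by a constant on the left. On the right, use $\eta=e^t/(e^t+B)$, with $B$ chosen to match at the endpoint.

For $k\ge2$, call a market a *$k$-market* if every margin $r\ge0$ is feasible, and every feasible pair with margin $r$ has $t=c+r$ and $s_m+s_n=k$. Writing $L(r)=\lambda(c+r)$, we then have
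$$U(r)=rL(r),\qquad W(r)=(r+k)L(r).$$
In such a market we regard $\eta$ as a function of $r$. The market of Section 4 is a $2$-market. We prove its lower bounds for general $k$, for use in Theorem 6.2.

**Proof of Theorem 4.1:** We show that the best ratio of a monitored rule in a $k$-market is $ke$. By (1),
$$(r+k)L(r)\le ke\,(r+1)L(r+1)\le ke\,U^*.$$
Since $W\ge U$, leaving the AP unregulated has ratio at most $ke$.

Now take a monitored rule with finite ratio $\Gamma$, and fix $R\ge1$. For $T>1$, consider a network with $\eta=1/T$ on $[0,T]$. There,
$$W^{\rm opt}\ge(T+k)L(0)/e.\tag{3}$$
The AP's chosen margin $\theta$ gives welfare at most $(\theta+k)L(0)$. Hence $\theta\ge R+1$ if $T$ is large enough. Fix such a $T$.

Build a second network with the same throughput at all margins $r\ge\theta$. For small $\varepsilon,\delta>0$, set $\eta=(1-\varepsilon)\min\{1,1/r\}$ on $[0,\theta-\delta]$. Interpolate $\eta$ linearly on $[\theta-\delta,\theta]$, and extend it by a constant to the left of $0$. Proposition 3.3(b) applies, and the AP's previous choice is still permitted.

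In the second network, $U$ increases on $[0,\theta-\delta]$. For $\delta$ small relative to $\varepsilon$,
$$\frac{U(\theta)}{U(\theta-1)}\ge\Big(\frac{\theta-\delta}{\theta-1}\Big)^{\varepsilon}e^{-\delta}>1.$$
The AP therefore chooses a margin above $\theta-1\ge R$.

Margins below $\theta$ earn at most $e^\delta U(\theta)$. Permitted pairs with margin at least $\theta$ earn at most $U(\theta)$, by optimality in the first network. Thus the AP's welfare is at most $(1+k/R)e^\delta U(\theta)$.

Let $\delta\to0$ and then $\varepsilon\to0$. In the second network,
$$\frac{U(\theta)}{L(0)}=\theta\exp\Big(-\int_0^\theta\eta\Big)\to\frac1e,$$
while $W^{\rm opt}\ge kL(0)$. Hence $\Gamma\ge ke/(1+k/R)$. Letting $R\to\infty$ completes the proof. ∎

**Proof of Theorem 4.2:** Part (c) follows from (3), because every zero-margin pair has welfare $kL(0)$. For (a), we show that every rule in a $k$-market satisfies
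$$\Gamma\ge2-\frac1k+\ln\Big(1+\frac1k\Big).\tag{4}$$
Assume that $\Gamma$ is finite.

*Step 1: the networks.* Fix $T\ge2$ with $(2T+k)e^{-T/2}\le k$, and let $H=2T$. For $h\in[0,1]$, define profiles on $[0,H]$ by
$$L_h(r)=\begin{cases}e^{-(r-h)^+},&r\le1,\\ e^{h-1}/r,&r\ge1,\end{cases}\qquad L_\star(r)=e^{-(r-T)^+/2}.$$
Consider networks whose elasticities on $[0,H]$ are
$$\eta_h(r)=(1-\delta)\min\Big\{1,\frac1r,\max\Big\{\delta,\frac{r-h}\delta\Big\}\Big\},\qquad \eta_\star(r)=\min\Big\{\frac12,\max\Big\{\delta,\frac{r-T}\delta\Big\}\Big\},$$
and are nondecreasing after $H$. In each network, measure throughput in units of $L(0)$, which does not affect the ratio. Given $\varepsilon>0$, the following hold for all $h$ once $\delta$ is small.

1. On $[0,H]$, throughput is within a factor $e^{\varepsilon}$ of the corresponding profile. Indeed, the elasticities differ by at most $\delta(H+2)$ in $L^1$.
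2. For $r\ge H$, we have $\eta(r)\ge1/(H+1)$, so welfare is nonincreasing there.
3. In network $h$, we have $\eta_h(r)<1/r$ on $(0,H]$, so profit is strictly increasing on $[0,H]$.

*Step 2: reduction to one random variable.* Let $\theta$ be the largest margin in $[0,H]$ that $S$ permits, with $\theta=0$ if there is none. Its distribution does not depend on the network.

Put $w_h(r)=(r+k)L_h(r)$. This function increases up to $h$ and then decreases. Also $w_h(H)\le1+k/H\le k=w_h(0)$, so its minimum on $[0,H]$ is at $H$.

In network $h$, the AP chooses margin $\theta$ or a margin above $H$. In either case its welfare is at most $e^\varepsilon w_h(\theta)$, whereas $W^{\rm opt}\ge e^{-\varepsilon}(h+k)$. Letting $\varepsilon\to0$ gives
$$\Gamma\,\mathbb E\,w_h(\theta)\ge h+k\qquad(0\le h\le1).\tag{5}$$

In network $\star$, the chosen margin is at most $\theta$ or above $H$. We have $(r+k)L_\star(r)\le\min\{r,T\}+k$, with equality at $r=T$, and $(H+k)L_\star(H)\le k$. The same argument gives
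$$\Gamma\,\mathbb E\,\frac{\min\{\theta,T\}+k}{T+k}\ge1.\tag{6}$$
The fraction is at most 1, and it tends to zero as $T\to\infty$ whenever $S$ is bounded. This proves (b).

*Step 3: averaging.* The function $b(h)=(h+k-1)/(h+k)^2$ is nonincreasing on $[0,1]$ because $k\ge2$, and $b(0)<1/k$. Hence there is a nonnegative measure $\beta$ on $[0,1]$ with total mass $1/k$ and $\beta([h,1])=b(h)$ for $0<h\le1$. For $r\le1$,
$$e^r\int L_h(r)\,d\beta(h)=\int e^{\min\{r,h\}}d\beta(h)=\frac1k+\int_0^re^vb(v)\,dv=\frac{e^r}{r+k}.$$
Thus $\int w_h(r)\,d\beta(h)$ equals $1$ on $[0,1]$. Since $L_h(r)=L_h(1)/r$ for $r\ge1$, it equals $(r+k)/((k+1)r)$ on $[1,H]$.

Integrate (5) against $\beta$ and add $k/(k+1)$ times (6). This gives
$$\Gamma\,\mathbb E\,Z(\theta)\ge1+\int_0^1b(h)\,dh+\frac k{k+1}=2-\frac1k+\ln\Big(1+\frac1k\Big),$$
where
$$Z(r)=\int w_h(r)\,d\beta(h)+\frac k{k+1}\cdot\frac{\min\{r,T\}+k}{T+k}.$$
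The function $Z$ is increasing on $[0,1]$, convex on $[1,T]$ and decreasing on $[T,H]$. Its values at $1$ and $T$ are $1+k/(T+k)$ and $1+k/((k+1)T)$. Hence $Z\le1+k/T$, and letting $T\to\infty$ proves (4). Taking $k=2$ gives (a). ∎

*Strictly increasing hazard rates.* Take $c=0$, $m(p)=e^{-p-\xi p^2}$ and $n=m$, with $\xi>0$, and use the same networks. A pair with margin $r$ has throughput between $e^{-\xi r^2}L(r)$ and $L(r)$. Also $s_m+s_n\le2$, with convergence to 2 on bounded sets as $\xi\to0$.

In network $h$, the function $r^{1-\delta}L(r)$ is nondecreasing on $[0,H]$. The chosen margin therefore lies in $[\theta e^{-\xi H^2/\delta},\theta]$ or above $H$. The functions $w_h$ are uniformly Lipschitz. So (5) and (6) hold up to errors that vanish, uniformly in $h$ and in the rule, as $\xi\to0$ and then $\varepsilon\to0$. Step 3 then gives lower bounds arbitrarily close to $\Gamma^*$.

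**Proof of Proposition 5.1:** Let $P$ and $Q$ be the inverses of $-\ln m$ and $-\ln n$. They are continuous, concave and strictly increasing on $[0,\infty)$, and vanish at $0$. Write $p=P(x)$ and $q=Q(y)$, so that $t=x+y$.

Let $X$ be exponential with mean 1. The value of a user who is active at price $P(x)$ is distributed as $P(x+X)$. Hence
$$\bar P(x):=P(x)+s_m(P(x))=\mathbb E\,P(x+X)=e^x\int_x^\infty P(z)e^{-z}dz.$$
The function $\bar P$ is concave and continuously differentiable. By concavity of $P$,
$$0<\bar P'(x)=s_m(P(x))=\mathbb E\,[P(x+X)-P(x)]\le P'(x).\tag{7}$$
The same statements hold for the analogous function $\bar Q$.

The set $K=\{(x,y)\in\mathbb R_+^2:P(x)+Q(y)\ge c\}$ is closed and convex, and raising a coordinate does not leave it. The values $A(t)$ and $M(t)$ are the maxima of $\bar P+\bar Q-c$ and $P+Q-c$ on its compact slice $x+y=t$. Both functions are therefore concave and strictly increasing, with $A>M\ge0$. Compactness gives continuity at $t_0$.

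The derivative $A'$ is nonincreasing and right-continuous, and $A'(t)\le A(t)/(t-t_0)$ for $t>t_0$. Hence $t_1$ exists, and $A>2A'$ after $t_1$.

(a) Let $(x,y)$ attain $A(t)$. Raising either coordinate shows that $A'(t)\ge\max\{\bar P'(x),\bar Q'(y)\}$. By (7), the margin at $(x,y)$ is
$$A(t)-\bar P'(x)-\bar Q'(y)\ge A(t)-2A'(t).$$
This margin is at most $M(t)$, which proves (a).

If $A(t)>2A'(t)$, the margin is positive. Any positive coordinate, say $x$, can then be lowered slightly within $K$. So the left derivative of $A$ at $t$ is at most $\bar P'(x)\le A'(t)$. By concavity,
$$A\text{ is differentiable at }t\quad\text{and}\quad A'(t)=\bar P'(x).\tag{8}$$

(b) Suppose that $t_1>t_0$ and $A(t_1)>2A'(t_1)$. Since $t_1>0$, some coordinate is positive and (8) applies. Then $A>2A'$ slightly to the left of $t_1$, contradicting the minimality of $t_1$.

(c) Let $(x^*,y^*)$ attain $M(t)$. Take $t'>\max\{t,t_1\}$, and let $(x,y)$ attain $A(t')$. Since $t'>t$, we may assume by symmetry that $x>x^*$. By (8) and (7),
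$$A'(t')=\bar P'(x)\le P'(x)\le P'(x^*)\le M'(t),$$
where the last step follows by raising $x^*$. Now let $t'$ decrease to $\max\{t,t_1\}$. ∎

**Proof of Theorem 5.2:**

*Step 1: the surcharge path.* The function $A-A'$ is strictly increasing and right-continuous, and it tends to $\sup A>2$. The right derivative of $(A(t)-u)e^{-t}$ is $e^{-t}(u-A(t)+A'(t))$. Hence
$$\tau(u)=\min\{t\ge t_0:A(t)-A'(t)\ge u\}.$$
As the generalized inverse of a strictly increasing function, $\tau$ is continuous and nondecreasing.

This formula gives $A'(\tau(u))\le g(u)$. If $\tau(u)>t_0$, it also shows that $g(u)$ is at most the left derivative of $A$ at $\tau(u)$. Thus $g(u)$ is a supergradient of $A$ at $\tau(u)$, and for $u<v$,
$$g(v)\,(\tau(v)-\tau(u))\le a(v)-a(u)\le g(u)\,(\tau(v)-\tau(u)).\tag{9}$$
It follows that $g$ is nonincreasing: use (9) if $\tau(v)>\tau(u)$, and $g=a-u$ otherwise. Since $a$ is nondecreasing, it is 1-Lipschitz. By (9), $a'=g\tau'$ almost everywhere.

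We have $A-A'\ge1$ at $t_1$, and $A-A'<A/2<1$ before $t_1$. Therefore $\tau(1)=t_1$, $a(1)=2$ and $g(1)=1$.

Put $t_2=\tau(\kappa)\ge t_1$. By (2) and the definition of $\kappa$,
$$A(t)-M(t)\le\min\{2-\ell,2g(\kappa)\}\le\kappa\quad\text{for }t\ge t_2.\tag{10}$$

*Step 2: a bound for every network.* We claim that
$$W^{\rm opt}\le U^*+\int_0^\kappa\lambda(\tau(u))\,du.\tag{11}$$
Fix $t\ge t_0$. If $t\ge t_2$, then (10) gives $A(t)\lambda(t)\le U^*+\kappa\lambda(t)$. This is at most the right side of (11), because $\tau(u)\le t$ for $u\le\kappa$.

If $t<t_2$, let $v=\inf\{u\in[0,\kappa]:\tau(u)>t\}$. The function $\Psi(u)=\max_{t'\ge t_0}(A(t')-u)e^{-t'}$ is convex, with subgradient $-e^{-\tau(u)}$. By (1),
$$\int_0^\kappa\lambda(\tau(u))\,du\ge\lambda(t)\Big[v+e^t\int_v^\kappa e^{-\tau(u)}du\Big]=\lambda(t)\big[v+e^t\Psi(v)-e^t\Psi(\kappa)\big].$$
Here $e^t\Psi(v)\ge A(t)-v$, and (10) gives $\Psi(\kappa)\le M(t_2)e^{-t_2}$. Using (1) again, the integral is at least
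$$A(t)\lambda(t)-M(t_2)e^{t-t_2}\lambda(t)\ge A(t)\lambda(t)-M(t_2)\lambda(t_2)\ge A(t)\lambda(t)-U^*.$$
This proves (11).

The unregulated branch yields welfare at least $U^*$, and $\pi(u)$ yields $a(u)\lambda(\tau(u))$. The expected welfare of the rule is therefore at least the right side of (11) divided by $1+I$.

*Step 3: the bound on $I$.* If $\kappa=1$, then $a(u)=u+g(u)\ge u+1$ on $[0,1]$. So $I\le\ln2<\frac12+\ln\frac32$.

If $\kappa>1$, continuity gives $\kappa=\min\{2-\ell,2g(\kappa)\}$. Hence $\ell\le2-\kappa$ and $g(\kappa)\ge\kappa/2$. Integrate by parts, using $a'=g\tau'$ and $ug\le(u+g)^2/4=a^2/4$:
$$\int_0^1\frac{du}{a}=\frac12+\int_0^1\frac{ug}{a^2}\,\tau'\,du\le\frac12+\frac{\tau(1)-\tau(0)}4\le\frac12+\frac\ell4\le1-\frac\kappa4.$$
On $[1,\kappa]$, monotonicity of $a$ and $g$ gives $a(u)\ge\max\{2,u+\kappa/2\}$. If $\kappa\le4/3$, then
$$I\le1-\frac\kappa4+\frac{\kappa-1}2\le\frac56<\frac12+\ln\frac32.$$
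If $\kappa\ge4/3$, splitting the integral at $u=2-\kappa/2$ gives
$$I\le1-\frac\kappa4+\frac{1-\kappa/2}2+\ln\frac{3\kappa}4=\frac32-\frac\kappa2+\ln\frac{3\kappa}4.$$
This expression increases for $\kappa\le2$ and equals $\frac12+\ln\frac32$ at $\kappa=2$. Optimality follows from Theorem 4.2(a). ∎

**Proof of Corollary 5.3:** The pair $\pi(1)$ yields welfare $2\lambda(t_1)$. It suffices to show that $A(t)\lambda(t)\le U^*+2\lambda(t_1)$ for all $t$. For $t\ge t_1$, this follows from (2).

Let $t=t_1-z$ with $0<z\le\ell$. Proposition 5.1(b) and concavity give $A(t)\le2-z$. Since $M(t_1)\ge\ell\ge z$, inequality (1) gives
$$U^*+2\lambda(t_1)\ge(2+z)e^{-z}\lambda(t)\ge(2-z)\lambda(t).$$
The last step holds because the derivative of $(2+z)e^{-z}$ is $-(1+z)e^{-z}\ge-1$. ∎

**Proof of Theorem 6.1:** We use the coordinates from the proof of Proposition 5.1.

*Upper bound.* A point with positive margin has a coordinate that can be lowered within $K$, so $M(t_0)=0$. Under $p+q=c$, the AP therefore selects a point $(x_0,y_0)$ with $x_0+y_0=t_0$. Let $s_0$ be the value of $s_m+s_n$ there. We claim that for $z\ge0$,
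$$M(t_0+z)\le P(x_0+z)-P(x_0)+Q(y_0+z)-Q(y_0).\tag{12}$$

Let $(x,y)$ attain $M(t_0+z)$. If $x\le x_0+z$ and $y\le y_0+z$, then (12) follows from monotonicity. Otherwise, say $x>x_0+z$. The point $(x-z,y)$ has coordinate sum $t_0$, so its margin is at most zero. Hence
$$M(t_0+z)\le P(x)-P(x-z)\le P(x_0+z)-P(x_0),$$
which proves (12). By (7), it follows that $\mathbb E\,M(t_0+X)\le s_0$.

Let $Y$ be an independent copy of $X$. The formulas for $\bar P$ and $\bar Q$, followed by concavity of $M$, give
$$A(t)\le\mathbb E\,M(t+X+Y)\le M(t)+2\,\mathbb E\,M(t_0+X)\le M(t)+2s_0.$$
Thus $W^{\rm opt}\le U^*+2s_0\lambda(t_0)$, which is at most three times the expected welfare of the stated rule.

*Lower bound.* Fix $\varepsilon\in(0,1/2)$ and an integer $N\ge1$. Put $H=\varepsilon^{-3N}$ and $\sigma_j=c\,\varepsilon^{3j}$ for $1\le j\le N$. In market $j$, let $P(x)=\sigma_jx$. Let $Q$ have slope $(1+\varepsilon^2)\sigma_j$ until it reaches $c$, and slope $\varepsilon\sigma_j$ afterwards.

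At margin $r\sigma_j$, throughput is uniquely maximized by $p=r\sigma_j$ and $q=c$, so the AP uses this division. It gives
$$s_m=\sigma_j,\qquad s_n=\varepsilon\sigma_j,\qquad t=t_0+r,\qquad\text{where }t_0=\frac{c}{(1+\varepsilon^2)\sigma_j}\ge\frac1\varepsilon.$$
Use the network with $h=1$ from Step 1 of the proof of Theorem 4.2, with the present $H$ and with $r=t-t_0$. Measure welfare in units of $\sigma_j\lambda(t_0)$.

The point $x=1+1/\varepsilon$, $y=t_0-1/\varepsilon$ has margin $(1-\varepsilon)\sigma_j$ and $t=t_0+1$. By (7), it has $s_n\ge(1-e^{-1/\varepsilon})\sigma_j\ge(1-\varepsilon)\sigma_j$. Hence
$$W^{\rm opt}\ge(3-2\varepsilon)e^{-\varepsilon}.$$

Let $\theta_j$ be the largest $r\le H$ with $r\sigma_j\in D$, or zero if there is none. The AP chooses $r=\theta_j$ or $r>H$. Its welfare is at most $e^{2\varepsilon}(1+\min\{r,1/r\})$ for $r\le H$, and is nonincreasing afterwards. So its welfare is at most
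$$e^{2\varepsilon}\big(1+\varepsilon+\mathbf 1\{\varepsilon\le\theta_j\le1/\varepsilon\}\big).$$

The indicator equals 1 for at most one $j$. Indeed, if it equals 1 for some $i<j$, then $\theta_i\sigma_i/\sigma_j\in[\varepsilon^{-2},H]$, so $\theta_j>1/\varepsilon$. Some market therefore has expected welfare at most $e^{2\varepsilon}(1+\varepsilon+1/N)$. Letting $\varepsilon\to0$ and $N\to\infty$ shows that the ratio is at least 3. ∎

**Proof of Theorem 6.2:** By (7) and concavity of $\bar P$, the surplus $s_m$ is nonincreasing in $p$. So is throughput. Hence $W(p,0)\le U(p,0)+W(c,0)$ for $p\ge c$, and the fair coin has ratio at most 2.

For the lower bounds, take $m(p)=e^{-p}$ and $n(q)=e^{-q/(k-1)}$. Under $q=0$, this is a $k$-market. The bound (4) tends to 2 as $k\to\infty$. The bound $ke$ for monitored rules, from the proof of Theorem 4.1, tends to infinity. ∎
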